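# From Proxies to Modifiers: *Finite-Sample Heterogeneous Treatment Effect Identification without Adjacency Faithfulness*

Claude

*Autonomous unpublished manuscript*

## Abstract

Explaining a Heterogeneous Treatment Effect (HTE) requires finding the few coordinates of a large learned dictionary that represent its direct modifiers. Cadei et al. (2026) recover them asymptotically, for a fixed dictionary, under adjacency faithfulness, with valid tests assumed and possibly exponentially many of them. We introduce the *CO-Activation Search Tree* (COAST) and prove a finite-sample guarantee that needs neither adjacency faithfulness nor a test oracle and tolerates imperfect alignment. Suppose there are at most $s$ modifiers and each unit activates at most $k$ of the $m$ coordinates, which may be arbitrarily dependent. COAST controls the family-wise error at level $\alpha$ for every sample size $n$, and for fixed $s$ it runs in time $O(nk^s\log nk)$, whatever $m$ is. For finite-valued codes or linear effects with margin $\lambda$, it recovers all modifiers from $O(\lambda^{-2}\log(\min\{m,k/\lambda^2\}/\alpha))$ units. This sample size is minimax optimal for fixed $s$, and the exponent of $k$ is optimal under the randomized Strong Exponential Time Hypothesis.

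## 1 Introduction

A program can be redesigned around the characteristics that interact with it, but not around those that merely accompany them. Cadei et al. (2026) separate the two by encoding pre-treatment measurements in a learned dictionary and searching it for the smallest set of coordinates that explains the effect. Their main theorem shows that a forward–backward procedure, NEXIS, finds this set with asymptotic probability at least $1-\alpha$.

That theorem gives no sample size and no error control before every modifier has been found. It also requires each modifier to be relevant given every set of other coordinates, which excludes pure interactions.

> **Motivation: *large dictionaries with few active coordinates.*** The benchmark of Cadei et al. has $m=9{,}216$ coordinates and usually far fewer units, so it lies outside fixed-$m$ asymptotics. Its dictionary is also only approximately aligned. However, each unit activates at most $k=20$ coordinates, a property their theorem does not use.

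Two observations turn this sparsity into an algorithm:

i. *Unexplained heterogeneity has a cheap witness.* A fixed fraction of it is visible in a family of local regressions whose total size is linear in $n$.

ii. *A witness points to a true modifier*, even when it is built from spurious coordinates. Ranking coordinates by their co-activation with it puts a missing modifier among the first $O(k)$.

Our contributions are:

- a **finite-sample identification theorem**, uniform in $m$, without adjacency faithfulness and under approximate alignment (Theorem 4.1);
- the **original asymptotic guarantee from at most $s$ tests**, for outcomes of finite variance, with adjacency faithfulness weakened to uniqueness of the target (Corollary 4.2);
- **matching lower bounds** on sample size and running time (Theorems 6.1 and 6.2).

## 2 Causal and Interpretable Heterogeneity in Finite Samples

### 2.1 The target and the existing guarantee

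We observe $n$ i.i.d. units of a randomized experiment with treatment $T\in\{0,1\}$, known $\pi=\mathbb P(T=1)\in(0,1)$, outcome $Y=Y(T)$ and effect $\tau=Y(1)-Y(0)$. A fixed encoder maps the pre-treatment measurements $X$ to a code $Z\in\mathbb R^m$. The pseudo-outcome $\varphi=Y(T-\pi)/(\pi(1-\pi))$ satisfies
$$\mathbb E[\varphi\mid Z]=\mathbb E[\tau\mid Z]=:\mu(Z).$$

Let $W\in\mathbb R^r$ be the latent direct modifiers and $\tau^{do}(w)=\mathbb E[\tau\mid do(W=w)]$. Cadei et al. use the following conditions.

- *Principal Alignment:* there are unique, distinct $j_1,\dots,j_r$ with $W^l\perp Z^{[m]\setminus\{j_l\}}\mid Z^{j_l}$. The target is $\mathcal S^\star=\{j_1,\dots,j_r\}$.
- *Composition:* these independences combine to give $W\perp Z^{[m]\setminus\mathcal S^\star}\mid Z^{\mathcal S^\star}$.
- *Adjacency faithfulness:* the null $H_0(j\mid A):\mathbb E[\tau\mid Z^{A\cup\{j\}}]=\mathbb E[\tau\mid Z^A]$ is false for all $j\in\mathcal S^\star$ and all $A\not\ni j$.
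- *Valid and consistent tests:* for fixed $(j,A)$, a $p$-value $p_j(A)$ satisfies $\limsup_n\mathbb P(p_j(A)\le t)\le t$ under this null, and tends to $0$ in probability otherwise.
- *Measurement and Representation Sufficiency:* $\mathbb E[\tau\mid W]=\mathbb E[\tau\mid X]=\mathbb E[\tau\mid Z]$.

Under the first four, their Theorem 4.1 gives $\liminf_n\mathbb P(\widehat{\mathcal S}_{\rm NEXIS}=\mathcal S^\star)\ge1-\alpha$. We take two population facts from their Appendix A:

**(F1)** Principal Alignment and composition imply $\mu(Z)=\mathbb E[\tau\mid Z^{\mathcal S^\star}]$.

**(F2)** Measurement and Representation Sufficiency imply $\mu(Z)=\tau^{do}(W)$.

Fix a bound $s\ge\max\{r,1\}$. The heterogeneity left unexplained by a set $A$, and the associated *margins*, are
$$\Lambda(A)=\big\|\mu(Z)-\mathbb E[\tau\mid Z^A]\big\|_{L^2},\qquad \lambda_j=\min_{|A|\le s,\ j\notin A}\Lambda(A),\qquad\lambda_\star=\min_{j\in\mathcal S^\star}\lambda_j,$$
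with $\lambda_\star=\infty$ if $\mathcal S^\star$ is empty.

### 2.2 Sparse and approximately aligned representations

A coordinate is *active* when it is nonzero. Let $k\in[m]$ bound the number of active coordinates of a unit. This is no restriction, since $k=m$ is allowed.

> **Assumption 1 (Scale).** $|\mu(Z)|\le1$, and $\mathbb E[e^{t(\varphi-\mu(Z))}\mid Z]\le e^{t^2/2}$ for all $t\in\mathbb R$.

After rescaling, this covers bounded outcomes and bounded regression functions with sub-Gaussian noise.

We replace the test oracle by an explicit working model. Partition the range of each coordinate into at most $q$ Borel bins, one of which is $\{0\}$. Let $\mathcal F_A$ consist of the functions of $z^A$ that are polynomials of total degree at most $p$ on each product of bins. Put
$$d=\binom{s+p}{p},\qquad D=q^sd .$$

> **Assumption 2 (Approximate Alignment).** For a given tolerance $\delta\ge0$, some $f\in\mathcal F_{\mathcal S^\star}$ satisfies $|f(Z)|\le2$ and $\|\mu(Z)-f(Z)\|_{L^2}\le\delta$.

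Under (F1), this holds with $\delta=0$ for codes with $q$ possible values (take $p=0$) and for effects linear in $Z^{\mathcal S^\star}$ (take $q=2$, $p=1$). For $\beta$-Hölder effects on $[0,1]^r$, Taylor expansion on equal bins gives $\delta=O(q^{-\beta})$. If (F1) fails, $\delta$ also absorbs the signal that leaks into non-principal coordinates.

## 3 On the distinction between Faithfulness and Identifiability

**A positive margin means a unique target.** Under (F1), $\lambda_\star>0$ holds exactly when $\mathcal S^\star$ is the only minimal set of size at most $s$ with $\Lambda=0$. Adjacency faithfulness implies this, because
$$\Lambda(A)\ge\big\|\mathbb E[\tau\mid Z^{A\cup\{j\}}]-\mathbb E[\tau\mid Z^A]\big\|_{L^2}.$$

**A proxy can displace the modifiers.** The converse fails, and NEXIS can then lose both recall and precision.

> **Proposition 3.1.** There is a Principally Aligned experiment with $m=3$, $k=r=2$ and $\lambda_\star^2=1/6$, satisfying composition and both sufficiency conditions, in which NEXIS with any valid and consistent tests returns only the non-principal coordinate, with asymptotic probability at least $1-\alpha$.

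*Proof.* Let $Z^1,Z^2,U$ be independent fair bits. Put $Z^3=U(Z^1\oplus Z^2)$, $X=Z$, $W=(Z^1,Z^2)$ and $\tau=Z^1\oplus Z^2$. The structural conditions hold because each $W^l$ equals a coordinate and is not a function of any other single coordinate.

Each of $Z^1,Z^2$ is independent of $(\tau,Z^3)$. Hence $\lambda_\star^2=\mathbb E\operatorname{Var}(\tau\mid Z^3)=1/6$, and $H_0(j\mid\emptyset)$ and $H_0(j\mid\{3\})$ hold for $j=1,2$. Since $H_0(3\mid\emptyset)$ is false, NEXIS first admits coordinate $3$ with probability tending to one. Its next round tests two true nulls at level $\alpha/2$, so it stops with asymptotic probability at least $1-\alpha$. Its terminal step then keeps $3$, since $p_3(\emptyset)\to0$. ∎

**The proxy is still informative.** Whenever $Z^3$ is active, so is a true modifier. The algorithm below rests on a version of this fact that holds for every design.

## 4 CO-Activation Search Tree

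Identify functions with their vectors of sample values, with Euclidean norm $\|\cdot\|$, and let $y=(\varphi_i)_{i\le n}$. Let $N_j$ be the set of units where $j$ is active, and $J=\{j:N_j\ne\emptyset\}$. An *$A$-cell* is a class of units sharing the same bins on all coordinates in $A$.

Let $F_A\subseteq\mathbb R^n$ be the sample version of $\mathcal F_A$, with orthogonal projection $P_A$, and let $\mathrm{RSS}(A)=\|(I-P_A)y\|^2$. The *leverage* of unit $i$ is $h_A(i)=(P_A)_{ii}$, and $h_A(U)=\sum_{i\in U}h_A(i)$. Set
$$\eta=\frac{2^{-s-3}}{s},\qquad L=16s2^s(d+1)k,\qquad M=\min\{m,nk\},$$
$$x=s\log(3M)+\log\frac{10}{\alpha},\qquad \varepsilon_n=2^{s/2}\sqrt{\delta^2+\frac{D+x}{n}}.$$

The *patches of $A$* are defined recursively, without using outcomes. First, $(A,C)$ is a patch for every $A$-cell $C$. Next, let $(B,C)$ be a patch with $|B|<s$, let $j\notin B$, and let $C'\subseteq C$ be a $(B\cup\{j\})$-cell. Then $(B\cup\{j\},C')$ is a patch if
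$$C'\subseteq N_j\qquad\text{or}\qquad h_B(C\cap N_j)\ge\eta. \tag{1}$$
Let $Q_{A,B}$ be the projection onto the vectors of $F_B$ supported on the cells $C$ for which $(B,C)$ is a patch of $A$. It is zero if there are no such cells.

> **Algorithm 1 (COAST).** Ties are broken by any fixed rule.
>
> 1. Visit $\emptyset$. For every visited $A$ with $|A|<s$:
>    - *Witness.* Choose $B$ maximizing $\|Q_{A,B}(I-P_A)y\|$, and put $v=(I-P_A)Q_{A,B}(I-P_A)y$.
>    - *Co-activation.* With $C(i)$ the $A$-cell of unit $i$, compute
> $$\omega_j=\sum_{i\in N_j}\Big(v_i^2+h_A(i)\,\|v1_{C(i)}\|^2\Big). \tag{2}$$
>    - *Branch.* Visit $A\cup\{j\}$ for the $L$ coordinates $j\in J\setminus A$ with largest $\omega_j$, or for all of them if there are fewer.
> 2. Let $\widehat A$ minimize RSS over the visited sets. *Accept* a visited $A$ if $\mathrm{RSS}(A)\le\mathrm{RSS}(\widehat A)+44^2n\varepsilon_n^2$.
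> 3. Return $\widehat A$ and the intersection $\widehat{\mathcal S}$ of all accepted sets.

> **Theorem 4.1 (Finite-Sample Causal Identification).** Under Assumptions 1 and 2, for all $n$, $m$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
> $$\{j:\lambda_j\ge90\varepsilon_n\}\subseteq\widehat{\mathcal S}\subseteq\mathcal S^\star\qquad\text{and}\qquad\Lambda(\widehat A)<90\varepsilon_n. \tag{3}$$
> In particular, $\mathbb P(\widehat{\mathcal S}=\mathcal S^\star)\ge1-\alpha$ whenever $\lambda_\star\ge90\varepsilon_n$.
>
> Under Measurement and Representation Sufficiency, on the same event, the set $A=\widehat A$ satisfies
> $$\big\|\tau^{do}(W)-\mathbb E[\tau\mid Z^{A}]\big\|_{L^2}<90\varepsilon_n .$$
> If also (F1) holds and $\lambda_\star\ge90\varepsilon_n$, this distance is zero at $A=\widehat{\mathcal S}$.
>
> Given each unit's active coordinates, values and bins, COAST uses at most $C_{s,p}\,nk^s\log(2nk)$ arithmetic operations and comparisons.

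*Proof sketch.* Suppose a visited $A\subseteq\mathcal S^\star$ leaves signal above the noise level. The patches capture a fixed fraction of that signal, so $v$ correlates with it. A missing modifier then has $\omega_j\gtrsim\|v\|^2$, while sparsity gives $\sum_j\omega_j\lesssim k\|v\|^2$. Some child of $A$ therefore stays inside $\mathcal S^\star$. This branch ends in an accepted subset of $\mathcal S^\star$, which gives precision. Every accepted set has small $\Lambda$, which gives recall. Appendix A contains the full proof. ∎

The inclusion $\widehat{\mathcal S}\subseteq\mathcal S^\star$ needs no margin, so it also protects underpowered experiments. It survives misalignment up to $\delta$ however large $n$ becomes, a case Cadei et al. handle with a gate outside their theorem. For $\beta$-Hölder effects under (F1), balancing $q$ gives $\varepsilon_n^2=O(n^{-2\beta/(2\beta+s)}+\log(M/\alpha)/n)$.

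The search uses neither $\delta$ nor $\alpha$, so it also applies in the original setting, without Assumptions 1 and 2.

> **Corollary 4.2 (Black-box tests).** Fix an experiment with $\mathbb EY^2<\infty$, Principal Alignment, composition, $\lambda_\star>0$, and valid and consistent tests. Run the search with $p=0$ and nested bins that generate the Borel sets, with $q_n^s=o(n)$. Then
> $$\widehat{\mathcal S}'=\{j\in\widehat A:\ p_j(\widehat A\setminus\{j\})\le\alpha/(m+1)^s\}$$
> uses at most $s$ tests and satisfies $\liminf_n\mathbb P(\widehat{\mathcal S}'=\mathcal S^\star)\ge1-\alpha$.

The proof is in Appendix B. If no bound on $r$ is known, $s=m$ is allowed.

## 5 Related Work

**Markov boundaries and effect modifiers.** For fixed $m$, conditioning on all other coordinates (Pellet and Elisseeff, 2008) already avoids most of adjacency faithfulness, but it requires $m$-dimensional tests. Greedy selection has finite-sample guarantees when some single coordinate always makes progress (Bresler, 2015; Azadkia and Chatterjee, 2021; Gao and Aragam, 2021), which fails in Proposition 3.1. Lee et al. (2026) handle parity-type relations by searching over subsets of the variables. Jahn et al. (2026) control false discoveries under weak faithfulness in linear Gaussian models. Bargagli-Stoffi and Melikechi (2026) bound the expected number of falsely selected effect modifiers under conditions on a base selector.

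**Exhaustive search.** Finite-sample selection by exhaustive search is classical (Wainwright, 2009; Comminges and Dalalyan, 2012), and our comparison of residual sums of squares follows the usual best-subset analysis. Intersecting accepted sets is the device of Peters et al. (2016). Exhaustive search examines about $m^s$ sets, and discarding rarely active coordinates only lowers this to order $(k/\lambda_\star^2)^s$. What is new here is that $O(k^s)$ sets suffice, however weak the signal.

| Method | Finite-sample | Pure interactions | Worst-case cost, fixed $s$ |
|---|---|---|---|
| NEXIS | no | no | up to $m2^{m-1}$ terminal tests |
| Greedy selection | yes | no | polynomial in $m$ |
| Exhaustive search | yes | yes | about $n\min\{m,k/\lambda_\star^2\}^s$ |
| **COAST** | yes | yes | $O(nk^s\log nk)$ |

**Algorithms for sparse inputs.** Bounded search trees find sparse solutions of row-sparse linear systems (Damaschke, 2013) and small feature sets separating examples at bounded Hamming distance (Ordyniak and Szeider, 2021). Both branch on a violated exact constraint, which noisy outcomes do not supply. Kelner et al. (2023) study families of features that correlate with every sparse linear predictor. They build such families by iterating a leverage-type criterion when the covariance has few outlying eigenvalues. Our patches play the same role, for nonlinear functions and without a spectral condition.

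## 6 Limits of HTE identification

Let $\mathcal P(m,k,s,\lambda)$ be the class of experiments with $\pi=1/2$, $\varphi\in\{\pm1\}$, binary $k$-sparse codes, $r\le s$ and $\lambda_\star\ge\lambda$ that satisfy all the structural conditions of Section 2.1, *including adjacency faithfulness*. Theorem 4.1 applies to this class with $q=2$ and $p=\delta=0$. Both results below are proved in Appendix C.

### 6.1 Sample size

> **Theorem 6.1.** Let $m\ge2$, $0<\lambda,\alpha\le1/8$ and $m_\lambda=\min\{m,k/\lambda^2\}$. Any procedure that returns $\mathcal S^\star$ with probability at least $1-\alpha$ throughout $\mathcal P(m,k,s,\lambda)$ needs
> $$n\ge\frac{\log(m_\lambda/\alpha)}{32\lambda^2}.$$
> COAST achieves this probability with $n=\lceil C_s\lambda^{-2}\log(m_\lambda/\alpha)\rceil$.

Enlarging the dictionary beyond $k/\lambda^2$ coordinates therefore leaves the rate unchanged.

### 6.2 Running time

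The randomized Strong Exponential Time Hypothesis (SETH) says that for every $\gamma>0$ there is a width $w$ such that $w$-SAT on $\nu$ variables has no bounded-error algorithm running in time $O(2^{(1-\gamma)\nu})$.

> **Theorem 6.2.** Fix $s\ge2$ and $\epsilon\in(0,1)$. Under randomized SETH, no algorithm returns $\mathcal S^\star$ with probability at least $2/3$ throughout $\mathcal P(m,k,s,\lambda)$, for all given $m,k,\lambda$, using $n=\mathrm{poly}(\log m,1/\lambda)$ units and time $k^{s-\epsilon}\,\mathrm{poly}(n,\log m)$.

## 7 Conclusion

With sparse codes, direct modifiers can be recovered at the optimal sample size, in time nearly linear in $n$, without adjacency faithfulness. Optimality is for fixed $s$ and a fixed working model; we do not claim it for the dependence on $s$ or for the Hölder rate. The analyst must supply $s$, $\delta$ and the outcome scale. The constants are conservative, and we have not evaluated COAST empirically. The causal reading still rests on the structural assumptions of Cadei et al.

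# Appendix

## A Proof of Theorem 4.1

The argument has three parts:

i. **Search guarantee:** a deterministic analysis shows that the tree contains a well-fitting subset of $\mathcal S^\star$.

ii. **Selection guarantee:** concentration turns this into (3).

iii. **Causal identification and cost:** we apply (F1) and (F2) and count operations.

### A.1 Search guarantee

All coordinate sets below have size at most $s$. We use three elementary facts.

*Cells.* If $A\subseteq S$ then $F_A\subseteq F_S$. The space $F_A$ is the orthogonal sum of its restrictions to the $A$-cells, each of dimension at most $d$. Thus $P_A$ commutes with restriction to an $A$-cell $C$, $h_A(C)\le d$, and $\dim F_A\le D$.

*Zeroing.* If $A\subseteq S$ and $g\in F_S$, then $g$ agrees with an element of $F_A$ outside $\bigcup_{j\in S\setminus A}N_j$. To see this, set the coordinates in $S\setminus A$ to zero in a function defining $g$.

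*Leverage.* For $f\in F_A$, Cauchy–Schwarz gives $f_i^2\le h_A(i)\|f\|^2$. Summing over $U$ and then taking adjoints gives
$$\|f1_U\|^2\le h_A(U)\|f\|^2,\qquad \|P_Au\|^2\le h_A(U)\|u\|^2\quad\text{for $u$ supported on }U. \tag{4}$$

> **Lemma A.1 (A witness exists).** If $A\subseteq S$ and $g\in F_S$, then $\sum_{A\subseteq B\subseteq S}\|Q_{A,B}\,g\|^2\ge\|g\|^2/4$.

*Proof.* For each $S$-cell $c$, choose a patch $(B,C)$ of $A$ with $B\subseteq S$, $c\subseteq C$ and $|B|$ maximal. One exists, because the $A$-cell containing $c$ gives such a patch.

Let $j\in S\setminus B$. By maximality, both conditions in (1) fail for the $(B\cup\{j\})$-cell containing $c$. Since $\{0\}$ is a bin, $Z^j=0$ on $c$. Moreover $h_B(C\cap N_j)<\eta$. Put $U=C\cap\bigcup_{j\in S\setminus B}N_j$. The units of $C\setminus U$ share all their bins on $S$, so
$$c=C\setminus U,\qquad h_B(U)\le\gamma:=2^{-s-3}.$$
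In particular, the chosen patch determines $c$, so distinct cells receive distinct patches.

By zeroing, some $f\in F_B$ supported on $C$ agrees with $g$ on $c$. By (4), $\|g1_c\|^2\ge(1-\gamma)\|f\|^2$, and
$$\|g1_c\|^2=\langle f,g\rangle-\langle f1_U,g\rangle\le\|f\|\big(\|1_CP_Bg\|+\sqrt\gamma\,\|g1_C\|\big).$$
Therefore
$$(1-\gamma)\|g1_c\|^2\le2\|1_CP_Bg\|^2+2\gamma\|g1_C\|^2 .$$
Sum over $c$. There are at most $2^s$ sets $B$, and distinct patches with the same $B$ have disjoint cells. Hence
$$(1-\gamma-2^{s+1}\gamma)\|g\|^2\le2\sum_{A\subseteq B\subseteq S}\|Q_{A,B}g\|^2 .$$
The coefficient on the left is at least $1/2$. ∎

> **Lemma A.2 (A witness points to a modifier).** Let $v\perp F_A$ and define $\omega_j$ by (2). Then $\sum_j\omega_j\le k(d+1)\|v\|^2$. Moreover, if $A\subseteq S$, $g\in F_S$ and $g\perp F_A$, then
> $$\langle v,g\rangle^2\le\|g\|^2\sum_{j\in S\setminus A}\omega_j .$$

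*Proof.* Let $w_i$ be the summand in (2). Then $\sum_iw_i\le(d+1)\|v\|^2$, and each unit lies in at most $k$ sets $N_j$. This proves the first claim.

Put $U=\bigcup_{j\in S\setminus A}N_j$. By zeroing and $g\perp F_A$, we have $g=(I-P_A)u$ for some $u$ supported on $U$. Fix an $A$-cell $C$, write a subscript $C$ for restriction to it, and put $\gamma=\min\{1,h_A(C\cap U)\}$. Then $\langle v_C,g_C\rangle=\langle v_C,u_C\rangle$, and (4) gives $\|g_C\|^2\ge(1-\gamma)\|u_C\|^2$. Consequently
$$\begin{aligned}\langle v_C,g_C\rangle^2&=(1-\gamma)\langle v_C,u_C\rangle^2+\gamma\langle v_C,g_C\rangle^2\\&\le\big(\|v1_{C\cap U}\|^2+\gamma\|v_C\|^2\big)\|g_C\|^2\le\|g_C\|^2\sum_{i\in C\cap U}w_i .\end{aligned}$$
Cauchy–Schwarz over the cells gives $\langle v,g\rangle^2\le\|g\|^2\sum_{i\in U}w_i$. Finally, $\sum_{i\in U}w_i\le\sum_{j\in S\setminus A}\omega_j$. ∎

From now on write $\xi=y-\mu$, $R(A)=\|(I-P_A)\mu\|$ and $\kappa=2^{s/2}\ge\sqrt2$.

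> **Lemma A.3.** Let $\rho>0$ and let $f\in F_{\mathcal S^\star}$ satisfy $\|\mu-f\|\le3\rho$. Suppose that for all $A\subseteq B\subseteq J$,
> $$\|Q_{A,B}(I-P_A)\xi\|\le2\rho,\qquad\|P_A\xi\|\le2\rho,\qquad|\langle(I-P_A)\mu,\xi\rangle|\le2\rho R(A). \tag{5}$$
> Put $t=44\kappa\rho$, and call a visited set *good* if its RSS is at most $\mathrm{RSS}(\widehat A)+t^2$. Then some subset of $\mathcal S^\star$ is good, and every good $A$ has $R(A)\le64\kappa\rho$.

*Proof.* *(i) One branch stays in $\mathcal S^\star$.* Let $A\subseteq\mathcal S^\star$ be visited, and suppose $g=(I-P_A)f$ has $\|g\|\ge40\kappa\rho$. Then $A\ne\mathcal S^\star$, so $|A|<s$ and $A$ is expanded. For every $B$,
$$\|Q_{A,B}(I-P_A)y-Q_{A,B}g\|\le5\rho .$$
By Lemma A.1, some $B$ has $\|Q_{A,B}g\|\ge\|g\|/(2\kappa)$. So for the $B$ chosen by the algorithm, $u=Q_{A,B}(I-P_A)y$ has $\|u\|\ge\|g\|/(2\kappa)-5\rho>0$. Since $v=(I-P_A)u$,
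$$\langle v,g\rangle=\langle u,Q_{A,B}g\rangle\ge\|u\|(\|u\|-5\rho)\ge\frac{\|u\|\|g\|}{4\kappa}\ge\frac{\|v\|\|g\|}{4\kappa}.$$
In particular $v\neq0$. By Lemma A.2, some $j\in\mathcal S^\star\setminus A$ has $\omega_j\ge\|v\|^2/(16s2^s)$, and at most $L$ coordinates reach this value. Hence $A\cup\{j\}$ is visited.

Iterating from $\emptyset$, we reach a visited $A^\circ\subseteq\mathcal S^\star$ with $\|(I-P_{A^\circ})f\|<40\kappa\rho$. Thus $R(A^\circ)\le(40\kappa+3)\rho$.

*(ii) Comparing fits.* For every visited $A$,
$$\mathrm{RSS}(A)-\|\xi\|^2=R(A)^2+2\langle(I-P_A)\mu,\xi\rangle-\|P_A\xi\|^2 .$$
By (5), this lies between $(R(A)-2\rho)^2-8\rho^2$ and $(R(A)+2\rho)^2-4\rho^2$. Since $(40\kappa+5)^2+4\le(44\kappa)^2$,
$$\mathrm{RSS}(A^\circ)-\mathrm{RSS}(A)\le t^2-(R(A)-2\rho)^2 .$$
Taking $A=\widehat A$ shows that $A^\circ$ is good. If $A$ is good, the left side is at least $-t^2$, so $R(A)\le2\rho+\sqrt2\,t\le64\kappa\rho$. ∎

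### A.2 Selection guarantee

Set $\rho^2=n\delta^2+D+x$. Then $\kappa\rho=\sqrt n\,\varepsilon_n$, so the good sets are exactly the accepted sets. Also $\rho\ge2$, $\rho^2\ge s$ and $(3M)^se^{-x}=\alpha/10$.

We use Talagrand's inequality (Talagrand, 1996, Theorem 6.6): a convex $1$-Lipschitz function $H$ of independent $[-1,1]$-valued variables satisfies $\mathbb P(|H-\operatorname{med}H|\ge t)\le4e^{-t^2/16}$. Integrating gives $\mathbb E(H-\operatorname{med}H)^2\le64$. Hence, for $H\ge0$,
$$\mathbb P\big(\sqrt{\mathbb EH^2}>H+8+4\sqrt x\big)\le4e^{-x}. \tag{6}$$

> **Lemma A.4 (From the sample to the population).** With probability at least $1-\alpha/2$, every $A\subseteq J$ with $|A|\le s$ satisfies
> $$n\Lambda(A)^2\le\tfrac85\big(R(A)+8\rho\big)^2+3\rho^2 .$$

*Proof.* First fix $A$ and a set $\mathcal I$ of at least $n-s$ units. Let $H$ be the residual norm $R(A)$ computed on $\mathcal I$ alone, so $H\le R(A)$.

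The variables $\sigma_i^2=\operatorname{Var}(\mu(Z_i)\mid Z_i^A)$ are i.i.d. in $[0,1]$ with mean $\Lambda(A)^2$. Since $e^{-z}\le1-5z/8$ on $[0,1]$, Markov's inequality gives
$$\sum_{i\in\mathcal I}\sigma_i^2\ge\tfrac58|\mathcal I|\Lambda(A)^2-x$$
except with probability $e^{-x}$.

Condition on $(Z_i^A)_{i\in\mathcal I}$. The projection $P$ defining $H$ is then fixed, and the $\mu(Z_i)$ are independent and lie in $[-1,1]$. The function $H$ is convex and $1$-Lipschitz in them. Its conditional second moment is at least $\sum_i(1-P_{ii})\sigma_i^2\ge\sum_i\sigma_i^2-D$. By (6), except with total probability $5e^{-x}$,
$$\tfrac58|\mathcal I|\Lambda(A)^2\le(H+8+4\sqrt x)^2+D+x\le(R(A)+8\rho)^2+\rho^2 .$$
As $(n-|\mathcal I|)\Lambda(A)^2\le s\le\rho^2$, the claimed inequality follows for this $A$.

If $M=m$, take $\mathcal I=[n]$ and a union bound over at most $(m+1)^s$ sets. If $M=nk$, we use sample compression (Littlestone and Warmuth, 1986). Every element of $J$ is the $l$-th active coordinate of unit $i$ for some $(i,l)\in[n]\times[k]$. Fix at most $s$ such pairs and condition on the codes of the units they name, ignoring pairs that name no coordinate. This fixes $A$ and leaves the other units i.i.d., so the bound above applies with those units as $\mathcal I$. There are at most $(nk+1)^s$ choices of pairs. In both cases the failure probability is at most $5(3M)^se^{-x}=\alpha/2$. ∎

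*Proof of (3).* Condition on the codes. Let $G$ be a fixed matrix of rank at most $D$ and operator norm at most $1$, and let $\Pi$ project onto its row space. For an independent standard Gaussian vector $\Gamma$, Assumption 1 gives
$$\mathbb Ee^{\|\Pi\xi\|^2/4}=\mathbb Ee^{\langle\Pi\Gamma,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi\Gamma\|^2/4}\le2^{D/2}.$$
Hence $\mathbb P(\|G\xi\|>2\rho)\le e^{-x}$. Each inequality in (5) has this form; for the last, $G$ projects onto the span of $(I-P_A)\mu$. There are at most $(2M+1)^s\le(3M)^s$ pairs $A\subseteq B\subseteq J$, so (5) fails with probability at most $3\alpha/10$.

For $f$ in Assumption 2, the variables $(\mu(Z_i)-f(Z_i))^2/9$ lie in $[0,1]$. Using $e^z\le1+2z$ there, Markov's inequality gives $\|\mu-f\|^2\le2n\delta^2+9x\le9\rho^2$, except with probability $e^{-x}\le\alpha/10$.

So the conclusions of Lemmas A.3 and A.4 both hold with probability at least $1-\alpha$. On that event, some accepted set lies in $\mathcal S^\star$, and therefore $\widehat{\mathcal S}\subseteq\mathcal S^\star$. Every accepted $A$, including $\widehat A$, satisfies
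$$n\Lambda(A)^2\le\tfrac85(70\kappa\rho)^2+3\rho^2<90^2n\varepsilon_n^2 .$$
By the definition of $\lambda_j$, each accepted set contains every $j$ with $\lambda_j\ge90\varepsilon_n$, and so does their intersection. ∎

### A.3 Causal identification and cost

By (F2), $\Lambda(A)=\|\tau^{do}(W)-\mathbb E[\tau\mid Z^A]\|_{L^2}$ for every $A$. By (F1), $\Lambda(\mathcal S^\star)=0$. The causal statements now follow from (3).

For the cost, consider a node with $|A|=a<s$. Every patch satisfies $\sum_jh_B(C\cap N_j)\le kd$, so at most $kd/\eta$ coordinates meet the second condition in (1). For a given unit, at most $k$ coordinates meet the first. A patch thus has at most $K=k(1+d/\eta)$ children containing any given unit. The patches with $|B|=a+b$ therefore have total size $\sum|C|\le nK^b$.

Generate the patches level by level. On one patch, the fitted values and leverages take $O(d^2|C|)$ operations by Gram–Schmidt. If $|B|<s$, we evaluate (1) by sorting its at most $k|C|$ active entries, and write at most $K|C|$ records assigning units to children. Sorting these records by coordinate set and bins merges duplicates and groups the patches by $B$. Entries of $Z$ are retrieved by binary search.

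Including the computation of (2), the node costs $O_{s,p}(nk^{s-a}\log(2nk))$. The same bound holds for $a=s$, where only the RSS is needed. There are at most $L^a=O_{s,p}(k^a)$ nodes of size $a$, and summing over $a\le s$ finishes the proof. ∎

## B Proof of Corollary 4.2

Here $m$ is fixed and $D=o(n)$. Let $\sigma_i^2=\operatorname{Var}(\varphi_i\mid Z_i)$, which is integrable. For $G$ as in Appendix A.2 and any $K>0$,
$$\mathbb E\|G\xi\|^2=\mathbb E\sum_i\sigma_i^2(G^\top G)_{ii}\le KD+n\,\mathbb E[\sigma_1^21\{\sigma_1^2>K\}]. \tag{7}$$
Letting $n$ and then $K$ grow shows $\|G\xi\|=o_P(\sqrt n)$.

Let $f$ be the conditional expectation of $\mu$ given the bins of $Z^{\mathcal S^\star}$. By (F1) and martingale convergence, $\|\mu-f\|=o_P(\sqrt n)$. There are finitely many pairs $(A,B)$, so Lemma A.3 applies with some $\rho=o_P(\sqrt n)$. The set $\widehat A$ is good for every $\rho$, and hence $R(\widehat A)=o_P(\sqrt n)$.

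For fixed $A$, put $\mu_A=\mathbb E[\mu\mid Z^A]$. Then
$$R(A)\ge\|\mu-\mu_A\|-\|P_A(\mu-\mu_A)\|-\|(I-P_A)\mu_A\|=\sqrt n\,\Lambda(A)-o_P(\sqrt n).$$
The three terms are handled, in order, by the law of large numbers, the argument for (7) conditionally on the $Z_i^A$, and martingale convergence. So with probability tending to one, $\Lambda(\widehat A)=0$, and then $\mathcal S^\star\subseteq\widehat A$ because $\lambda_\star>0$.

Finally, fix $A\supseteq\mathcal S^\star$ with $|A|\le s$, and $j\in A$. If $j\in\mathcal S^\star$, then $\Lambda(A\setminus\{j\})>0=\Lambda(A)$, so $H_0(j\mid A\setminus\{j\})$ is false and is rejected with probability tending to one. If $j\notin\mathcal S^\star$, this null holds by (F1). There are at most $(m+1)^s$ such pairs $(j,A)$, and a union bound completes the proof. ∎

## C Proofs of the lower bounds

Both constructions specify the law of a binary code $Z$ and a sign $\zeta\in\{\pm1\}$ whose conditional law depends only on $Z^{\mathcal S^\star}$. Put $X=Z$, $W=Z^{\mathcal S^\star}$, $\pi=1/2$ and $Y(1)=-Y(0)=\zeta/2$. Then $\tau=\varphi=\zeta$, and Assumption 1 holds by Hoeffding's lemma.

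Sufficiency, composition and the independences in Principal Alignment are immediate. The principal coordinates are unique provided none is almost surely a function of a single other coordinate.

### C.1 Proof of Theorem 6.1

*Lower bound.* Put $G=\min\{\lfloor m/k\rfloor,\lfloor1/(16\lambda^2)\rfloor\}$ and $m'=kG$. Then $m'\ge\max\{2,m_\lambda/32\}$. Split $[m']$ into $G$ groups of size $k$. To draw $Z$, pick a uniform group, fill it with independent fair bits, and set all other coordinates to zero.

For $j\in[m']$, let $\mathbb P_j$ have $\mathbb E[\zeta\mid Z]=aZ^j$, where $a=2\lambda\sqrt G\le1/2$, and $\mathcal S^\star=\{j\}$. For every $A\not\ni j$, conditioning further on the group and on all other coordinates gives $\Lambda(A)^2\ge a^2/(4G)=\lambda^2$. This proves the margin condition, adjacency faithfulness and uniqueness, so $\mathbb P_j\in\mathcal P(m,k,s,\lambda)$.

Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, for one unit,
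$$\mathrm{KL}(\mathbb P_j\|\mathbb P_1)\le\tfrac43a^2\,\mathbb P(Z^j\ne Z^1)\le\tfrac{16}{3}\lambda^2 .$$
For some $j\ne1$, a successful procedure outputs $\{j\}$ with probability at most $\alpha/(m'-1)$ under $\mathbb P_1$. It does so with probability at least $7/8$ under $\mathbb P_j$. With $\ell=\log((m'-1)/\alpha)\ge3\log2$, the data-processing inequality gives
$$\tfrac{16}3n\lambda^2\ge\tfrac78\ell-\log2\ge\ell/2 .$$
Since $m'-1\ge m_\lambda/64$, we have $\log(m_\lambda/\alpha)\le\ell+6\log2\le3\ell$, which proves the bound.

*Upper bound.* By Theorem 4.1, it suffices that $n\lambda^2\ge90^22^s(D+x)$. Put $\ell'=\log(m_\lambda/\alpha)$ and $n=\lceil K\ell'/\lambda^2\rceil$ with $K\ge1$. Then $\log M\le\log(2K)+2\ell'$, so the condition holds for a sufficiently large $K$ depending only on $s$ and $D$. This argument covers every fixed working model with $\delta=0$. ∎

### C.2 Proof of Theorem 6.2

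Calabro et al. (2008) show that randomized SETH implies the same hardness for formulas promised to have at most one satisfying assignment. Take such a formula, with $\nu\ge s$ variables, constant width and no empty clause. We adapt the dominating-set reduction of Pătraşcu and Williams (2010).

Split the variables into $s$ nonempty blocks of size at most $\lceil\nu/s\rceil$. Create one coordinate for each block and each assignment to it, so that $k=m=O_s(2^{\nu/s})$. Define $u=\mathrm{poly}(\nu)$ nonzero points in $\{0,1\}^m$:

- for each block, the indicator of its coordinates;
- for each clause, the indicator of the partial assignments that satisfy it.

A set of at most $s$ coordinates meets the support of all $u$ points exactly when it encodes a satisfying assignment.

Let $\mathbb P_0$ draw $Z=0$ with probability $1/2$, and otherwise a uniform one of these points. Put $\zeta=1$ if $Z\ne0$ and $\zeta=-1$ otherwise. Suppose the algorithm in the theorem exists. Run it with $\lambda^2=1/(2u)$ on its $n=\mathrm{poly}(\nu)$ units, drawn from $\mathbb P_0$, and accept if its output encodes a satisfying assignment. An unsatisfiable formula is never accepted.

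Suppose the formula is satisfiable, and let $\mathcal S^\star$ encode its unique solution. Define $\mathbb P$ by following $\mathbb P_0$ with probability $1-1/(10n)$, and otherwise drawing a uniform standard basis vector $e_j$, $j\in\mathcal S^\star$, with $\zeta=1$. Under $\mathbb P$, $\zeta=1$ exactly when $Z^{\mathcal S^\star}\ne0$. We check that $\mathbb P\in\mathcal P(m,k,s,\lambda)$.

- *Uniqueness.* For $j\in\mathcal S^\star$, both $0$ and $e_j$ have positive mass, so $Z^j$ is not a function of the other coordinates.
- *Adjacency faithfulness.* Let $j\in\mathcal S^\star$ and $A\not\ni j$. The mean of $\zeta$ is $1$ on $\{Z^A=0,Z^j=1\}$ and is below $1$ on $\{Z^A=0,Z^j=0\}$. Both events have positive probability.
- *Margin.* Any $A\ne\mathcal S^\star$ with $|A|\le s$ misses the support of one of the $u$ points. That point and $0$ have the same $Z^A$, opposite signs, and mass at least $0.45/u$ each. Hence $\Lambda(A)^2\ge0.9/u\ge\lambda^2$.

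The $n$-unit laws under $\mathbb P$ and $\mathbb P_0$ differ by at most $1/10$ in total variation. We therefore accept with probability at least $2/3-1/10$, and repetition amplifies this. Sampling and running the algorithm take total time
$$\big(2^{\nu/s}+2^{(1-\epsilon/s)\nu}\big)\,\mathrm{poly}(\nu).$$
Both exponents are below $1$ and independent of the clause width, which contradicts randomized SETH. ∎
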